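# Kelly-PAGE-PG: An Adaptive Switching Probability Turns Policy Gradient Noise into Simulated Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for policy gradient methods usually assume that there are no bad local maximizers. The authors of PAGE-PG suggested that one might instead escape such maximizers by annealing the method's switching probability, and that adaptive schemes should outperform predefined ones. We determine when this works. If the mean time between refreshes is proportional to the Kelly fraction of a bet on the sampled gradient, the estimator's own noise performs simulated annealing on the true objective. The noise may be anisotropic, state-dependent and non-Gaussian, and none is injected. For every smooth confined objective with non-degenerate noise, the average return converges almost surely to the global maximum, and the sharp cooling threshold is Hajek's critical depth. Conversely, every predefined schedule fails on a two-state problem, and Kelly's rule is, up to a constant factor, the only regular function of the local gradient distribution that always succeeds. The results also cover general stochastic gradient methods.

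## 1. Introduction

PAGE-PG (Gargiani et al., 2022) tosses a coin at each iteration. With probability $p_t$ it draws a fresh gradient estimate, and otherwise it corrects the previous one by importance sampling. It finds an $\epsilon$-stationary policy with $\mathcal O(\epsilon^{-3})$ trajectories. Later work has weakened the assumptions behind this bound and obtained optimal rates under gradient domination (Paczolay et al., 2024; Cesani et al., 2026). Without gradient domination, however, a stationary policy can be far from the best one in its class.

Gargiani et al. close their paper with a proposal for that case. Entropy regularization changes the optimal policy, so they suggest exploring with the noise of the gradient estimator and annealing it through $p_t$. They also expect rules based on some measure of the variance to do better than predefined schedules.

There is a serious obstacle. Classical annealing uses isotropic noise, whereas gradient noise has a different shape at each parameter. Stochastic gradient methods therefore concentrate on the optimum of a noise-dependent energy, which need not optimize the objective (Azizian et al., 2024). The mismatch involves a whole distribution on $\mathbb R^d$, and $p_t$ is a single number. We show that a single number is enough, and we identify it.

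**Main contributions.**

- We give an adaptive switching rule under which the long-run law of PAGE-PG is, on the exponential scale, the Gibbs law of the true objective. This yields global convergence and a sharp cooling threshold (Theorem 4.7). We need neither gradient domination nor any regularity of the critical set.
- For smooth Fisher-non-degenerate policies, we obtain convergence to the best value in any given ball of parameters, with no approximation-error floor (Corollary 4.9).
- We prove that no predefined schedule converges globally (Theorem 5.1) and that our rule is unique up to a constant factor (Theorem 5.3).

## 2. Problem Setting

**Markov Decision Process.** We consider an episodic MDP with finite horizon $H$, bounded rewards and policies $\pi_\theta$. A trajectory $\tau=\{s_i,a_i\}_{i=0}^{H-1}$ has density $p(\tau\,|\,\theta)$ and return $R(\tau)$. The objective is $V(\theta)=\mathbb E_{\tau\sim p(\cdot|\theta)}[R(\tau)]$. We maximize it over a closed ball $\Theta\subset\mathbb R^d$ and write $V^*=\max_\Theta V$.

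**Policy Gradient.** The REINFORCE estimator with constant baseline $b$ is
$$g(\tau\,|\,\theta)=(R(\tau)-b)\sum_{i=0}^{H-1}\nabla\log\pi_\theta(a_i\,|\,s_i).$$
Let $\Pi$ be the projection onto $\Theta$. Projected PAGE-PG sets $\theta_{t+1}=\Pi(\theta_t+\eta v_t)$, where
$$
v_t=\begin{cases}\frac1N\sum_{i=1}^N g(\tau_i\,|\,\theta_t)&\text{with prob. }p_t,\\[4pt]
v_{t-1}+\frac1B\sum_{i=1}^B\Big[g(\tau_i\,|\,\theta_t)-\frac{p(\tau_i|\theta_{t-1})}{p(\tau_i|\theta_t)}\,g(\tau_i\,|\,\theta_{t-1})\Big]&\text{otherwise,}\end{cases}\tag{1}
$$
and $\tau_i\sim p(\cdot\,|\,\theta_t)$. The first branch is a *refresh*, and it is always taken at $t=0$. The steps from one refresh to the next form a *run*.

**Notation.** $\mathrm{Crit}$ is the set of critical points of $V$ in $\Theta$, and $V_\partial=\max_{\partial\Theta}V$. Sets such as $\{V>c\}$ are subsets of $\Theta$, and "component" means connected component. We write $\nu_\theta$ for the law of a refreshed estimate at $\theta$.

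## 3. Related Work

PAGE-PG adapts the estimator of Li et al. (2021). Paczolay et al. (2024) remove its assumption on importance weights, and Montenegro et al. (2026) reach stationarity faster by reusing trajectories. The strongest global results that we know of (Fatkhullin et al., 2023; Cesani et al., 2026) rest on an inequality of the form $V^*-V\le\lambda\|\nabla V\|+\psi$ and converge to within $\psi$ of $V^*$. The floor $\psi$ is at least the suboptimality of the worst stationary point.

### 3.1. Annealing Methods

**Injected noise.** Simulated annealing finds global optima under logarithmic cooling, with a threshold given by the depth of the deepest trap (Hajek, 1988; Holley et al., 1989). Gelfand & Mitter (1991) allow noisy gradients, but add Gaussian noise that dominates the gradient noise. Variants use multiplicative noise with a corrective drift (Bras & Pagès, 2021), value-dependent noise (Engquist et al., 2022), artificial velocities (Monmarché, 2016) or zeroth-order perturbations (Maryak & Chin, 2001). In each case the user designs the exploring directions.

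**Intrinsic noise.** Smith et al. (2018) liken batch-size growth to annealing, and Ozgul et al. (2026) prove gains from learning-rate decay on structured objectives. In general, anisotropic noise changes the effective potential (Chaudhari & Soatto, 2018; Hu et al., 2019). The closest work to ours is Azizian et al. (2024). They characterize this potential for objectives with finitely many critical components and show that its optimum can be the wrong one. For sampling, Ahn et al. (2012) compensate for the noise with a full matrix preconditioner.

**Ideas we use.** The betting rule is due to Kelly (1956), and its link to descent probabilities is the exponential martingale of classical ruin theory. That a drift orthogonal to the gradient leaves the local quasi-potential unchanged goes back to Freidlin & Wentzell (2012, Ch. 4). Our proofs use exponential test functions (Feng & Kurtz, 2006) and one-sided viscosity arguments (Barron & Jensen, 1990). Lemma B.6 adapts the proof of Sard's theorem in Milnor (1965). Sard-type arguments play a similar role in weak KAM theory (Fathi et al., 2009).

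## 4. Kelly-PAGE-PG

Let $\beta$ be a large inverse temperature and set $p=\eta\beta/f$, where $f>0$ is to be chosen. A run that starts with the estimate $v$ has geometric length. It therefore moves the parameter by about $(f/\beta)Ev$, where $E$ is a standard exponential variable. The resulting change $\Delta V$ satisfies
$$\mathbb E\,e^{-\beta\Delta V}\approx\mathbb E\,\chi\big(f\langle v,\nabla V\rangle\big),\qquad \chi(z):=\begin{cases}1/(1+z)&z>-1,\\+\infty&z\le-1.\end{cases}$$
We choose $f$ to make $e^{-\beta V}$ as close as possible to a martingale.

**Definition 4.1 (Kelly fraction).** For a compactly supported law $\nu$ on $\mathbb R^d$ with mean $m\neq0$, let
$$f^\star(\nu)=\sup\{f\ge0:\ \mathbb E_{v\sim\nu}\,\chi(f\langle v,m\rangle)\le1\}.$$
If $m=0$, let $f^\star(\nu)=1$.

The derivative of $f\mapsto\mathbb E\log(1+f\langle v,m\rangle)$ is $(1-\mathbb E\chi(f\langle v,m\rangle))/f$. Thus $f^\star$ is the growth-optimal stake for a bet that pays $\langle v,m\rangle$. When $m$ is small, $1/f^\star$ is approximately the variance of $v$ *in the direction of the gradient*. This variance also appears, for a different purpose, in the batch-size test of Bollapragada et al. (2018).

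Kelly-PAGE-PG is the recursion (1) with any fixed $N$ and $B$ and with $\eta=\beta^{-2}$. Before each refresh it forms an estimate $\hat\nu$ of $\nu_\theta$ from $M=\lceil\beta^{4/3}\rceil$ recent gradients. It then uses
$$p=\min\Big\{1,\ \frac1{\beta f^\star(\hat\nu)}\Big\}$$
for the coming run, and forces a refresh if the run reaches $M$ steps. After a warm-up of $M$ trajectories, the rule uses only gradients that (1) computes anyway. The output $\theta_{\rm out}$ is the starting point of a uniformly chosen run. Appendix A gives the details.

### 4.1. Theoretical Analysis

Technical lemmas are in Appendix B and the proofs are in Appendix C.

**Assumption 4.2 (Regularity).** $V$ is $C^\infty$ near $\Theta$, and $\mathbb E_{\tau\sim p(\cdot|\theta)}\,g(\tau\,|\,\theta)=\nabla V(\theta)$. There is a constant $C$ such that, for all $\tau$ and all $\theta,\theta'\in\Theta$,
$$\|g(\tau|\theta)\|\le C,\qquad\|g(\tau|\theta)-g(\tau|\theta')\|\le C\|\theta-\theta'\|,\qquad\Big|\frac{p(\tau|\theta')}{p(\tau|\theta)}-1\Big|\le C\|\theta-\theta'\|.$$

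**Assumption 4.3 (Two-sided noise).** For every $\theta\in\Theta$, the law of $g(\tau\,|\,\theta)$ is *two-sided*: it gives positive mass to $\{v:\langle v,w\rangle<0\}$ for every $w\ne0$.

**Assumption 4.4 (Confinement).** $\nabla V$ points strictly inward on $\partial\Theta$, and $V>V_\partial$ on $\mathrm{Crit}$.

**Remark 4.5.** Since $H$ is finite and $\Theta$ is compact, the three bounds in Assumption 4.2 follow from the usual bounds on the gradient and Hessian of $\log\pi_\theta$. Assumption 4.3 holds whenever the Fisher matrix is positive definite and $b$ exceeds every return. Assumption 4.4 can be enforced by a penalty near the boundary, as in Corollary 4.9.

The analysis uses nothing else about the MDP. It applies to any triple $(V,g,p)$ satisfying the assumptions, which we call a *stochastic gradient problem*. This includes supervised learning, where $p$ does not depend on $\theta$. It also applies when the correction in (1) is dropped, which gives stochastic gradient ascent with random step-sizes.

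**Definition 4.6 (Critical depth).** Let $V_{\rm pass}(x)$ be the supremum of the levels $c$ for which $x$ and some global maximizer lie in one component of $\{V>c\}$. The critical depth is $D=\sup_{x\in\Theta}\,(V(x)-V_{\rm pass}(x))$.

This is the constant in Hajek's theorem. It does not depend on the noise.

**Theorem 4.7.** *Let Assumptions 4.2–4.4 hold and fix $h>0$. Perform $K$ runs of Kelly-PAGE-PG, where $e^{h\beta}\le K\le e^{\beta^{9/8}}$, and let $\beta\to\infty$.*

1. *(Global convergence.) If $h>D$ and $0<\epsilon<V^*-V_\partial$, then uniformly in $\theta_0$,*
$$\mathbb P\big(V(\theta_{\rm out})\le V^*-\epsilon\big)\le\exp\big(-\beta\min\{\epsilon,\,h-D\}+o(\beta)\big).$$
2. *(Gibbs law.) If $h>V^*-V_\partial$, then for every nonempty open $O$ with closure in $\{V>V_\partial\}$,*
$$\beta^{-1}\log\mathbb P(\theta_{\rm out}\in O)\to\sup_OV-V^*.$$
3. *(Sharp threshold.) If $h<D$ and $K=\lceil e^{h\beta}\rceil$, there are $\theta_0$ and $\epsilon>0$ such that $\mathbb P(V(\theta_{\rm out})\le V^*-\epsilon)\to1$.*

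The method uses at most $n=\mathcal O(K\beta^{4/3})$ trajectories. With $K=\lceil e^{(D+\epsilon)\beta}\rceil$, the output is therefore $\epsilon$-optimal except with probability $n^{-\epsilon/(D+\epsilon)+o(1)}$. Slightly slower cooling requires no knowledge of the problem.

**Corollary 4.8.** *Let Assumptions 4.2–4.4 hold. Execute the method in stages $j=1,2,\dots$ with $K_j=2^j$ and $\beta_j=j^{9/10}$, starting each stage where the previous one ended. From any initial point,*
$$\frac1T\sum_{t=0}^{T-1}V(\theta_t)\to V^*\quad\text{almost surely.}$$

**Corollary 4.9.** *Fix $r>0$ and let $\Theta=\{\|\theta\|\le r+1\}$. Suppose that $V$ is $C^\infty$, that $\log\pi_\theta$ has uniformly bounded gradient and Hessian, and that the Fisher matrix of $p(\cdot\,|\,\theta)$ is positive definite on $\Theta$. Then there are a baseline $b$ and a smooth penalty $P$, vanishing for $\|\theta\|\le r$, such that the scheme of Corollary 4.8 with estimator $g-\nabla P$ satisfies*
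$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}V(\theta_t)\ge\max_{\|\theta\|\le r}V(\theta)\quad\text{almost surely.}$$

Table 1 compares these guarantees with earlier ones.

**Table 1.** Long-run guarantees. Each row also has its own regularity and noise conditions.

| Method | Landscape | Injected noise | Value reached |
|---|---|---|---|
| PAGE-PG (Gargiani et al., 2022) | gradient dominated | no | $V^*$ |
| Cesani et al. (2026) | dominated up to $\psi$ | no | at least $V^*-\psi$ |
| Gelfand & Mitter (1991) | multimodal | yes | $V^*$ |
| SGD (Azizian et al., 2024) | finitely many critical components | no | depends on the noise |
| Kelly-PAGE-PG | any smooth confined $V$ | no | $V^*$ |

## 5. Other Switching Rules

We first show that adaptivity is necessary. The result covers every way of increasing $p_t$ over time, as well as REINFORCE with a growing batch-size.

**Theorem 5.1.** *Fix $\bar\eta>0$ and $\bar N\in\mathbb N$. There are a one-step MDP with two states and two actions, a one-parameter policy class satisfying Assumptions 4.2–4.4, a point $\theta_0$ and $\epsilon>0$ with the following property. For all deterministic sequences $p_t$, $B_t$, $\eta_t\le\bar\eta$ and $N_t\le\bar N$, the recursion (1) satisfies*
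$$\mathbb P\big(V(\theta_t)\le V^*-\epsilon\big)\ge\tfrac12\quad\text{for every }t.$$
*The same holds for any refresh times that are chosen independently of the trajectories. If $p_t\equiv1$, the bound on $N_t$ is not needed.*

Next, we ask which measure of the variance should drive the switch. Write $\nu'\approx_\delta\nu$ if the Wasserstein distance satisfies $W_1(\nu',\nu)\le\delta$ and every point of $\operatorname{supp}\nu'$ is within $\delta$ of $\operatorname{supp}\nu$. Write $\nu_n\to\nu$ if $\nu_n\approx_{\delta_n}\nu$ with $\delta_n\to0$.

**Definition 5.2 (Admissible rule).** An admissible rule is an orthogonally invariant map $F$ from compactly supported laws on $\mathbb R^d$ to $(0,\infty]$ with the following property. Whenever $\nu_n\to\nu$ and $\nu$ is two-sided, $F(\nu_n)$ eventually stays in a compact subset of $(0,\infty)$. If moreover $\nu$ has nonzero mean, then $F(\nu_n)\to F(\nu)$.

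Examples are constants, the inverse total variance, the inverse variance along the mean, and $f^\star$. Any such $F$ can replace $f^\star$ in the algorithm.

**Theorem 5.3.** *Let $F$ be admissible, and suppose that $F/f^\star$ is not constant on two-sided laws with nonzero mean. Then there are a stochastic gradient problem and $\epsilon,h>0$ such that, with $N=1$, with $e^{h\beta}\le K\le e^{\beta^{9/8}}$, and from every initial point,*
$$\mathbb P\big(V(\theta_{\rm out})\ge V^*-\epsilon\big)\to\begin{cases}0&\text{under the rule }F,\\1&\text{under the rule }f^\star.\end{cases}$$
*The problem depends only on the first coordinate, and its domain is an interval times $\mathbb R^{d-1}$.*

## 6. Conclusions, Limitations & Future Works

The switching probability of PAGE-PG can turn gradient noise into simulated annealing on the true objective. It must be adaptive, and among admissible rules it must follow Kelly's criterion. Our results have three main limitations.

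**Asymptotic guarantees.** The $o(\beta)$ terms depend on the problem and its dimension, so Theorem 4.7 is not a polynomial-time guarantee. It concerns a random iterate or a time average, not the last iterate. We report no experiments.

**Non-degenerate noise.** Assumption 4.3 excludes overparameterized networks. Extending the result to singular Fisher matrices is open.

**Scope of uniqueness.** The problem in Theorem 5.3 is a general stochastic gradient problem. We have not realized it as an MDP.

## A. Algorithmic Description

**Algorithm 1.** Input: $\theta_0,\beta,K,N,B$ and a rule $F$. Kelly-PAGE-PG uses $F=f^\star$.

1. Set $\eta=\beta^{-2}$ and $M=\lceil\beta^{4/3}\rceil$. Fill a first-in-first-out buffer of size $M$ with independent samples of $g(\tau\,|\,\theta_0)$. From then on, every batch adds its first on-policy gradient $g(\tau_1\,|\,\theta_t)$ to the buffer.
2. For $k=0,\dots,K-1$:
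   - (a) Let $x_k$ be the current parameter. Let $\hat\nu_k$ be the law of the average of $N$ independent uniform draws from the buffer. Set $f_k=F(\hat\nu_k)$ and $p=\min\{1,1/(\beta f_k)\}$.
   - (b) Draw a refreshed estimate $u_k\sim\nu_{x_k}$ and set $v=u_k$.
   - (c) Step $\theta\leftarrow\Pi(\theta+\eta v)$. End the run with probability $p$, or with certainty if this was its $M$-th step. Otherwise update $v$ by the second branch of (1) and repeat (c).
3. Output $\theta_{\rm out}=x_k$, with $k$ uniform on $\{0,\dots,K-1\}$.

## B. Technical Lemmas

Throughout, Assumptions 4.2–4.4 hold, $F$ is admissible, and $e^{h\beta}\le K\le e^{\beta^{9/8}}$. Constants may change from line to line but do not depend on $\beta$, $k$ or $\theta_0$.

Let $\mathcal F_k$ be the history before $u_k$ is drawn, and let $\mathbb E_k$ be the corresponding conditional expectation. Let $L_k$ be the length of run $k$, and put $Y_k=(L_k/\beta)u_k$. Given $\mathcal F_k$, the variables $L_k$ and $u_k$ are independent.

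The laws $\nu_x$ are two-sided, and Assumption 4.2 gives $\nu_y\approx_{C\|y-x\|}\nu_x$. For a two-sided law $\nu$, put $\kappa(\nu)=\min_{\|w\|=1}\mathbb E_\nu\min\{\langle v,w\rangle,0\}^2>0$. If $\nu_n\to\nu$, then $\kappa(\nu_n)\to\kappa(\nu)$. We use the elementary bounds
$$\chi(z)\ge1-z+\min\{z,0\}^2\quad(z\in\mathbb R),\qquad\chi(z)\le1-z+2z^2\quad(z\ge-\tfrac12).\tag{2}$$

**Lemma B.1.** *The rule $f^\star$ is admissible. If $\nu$ is two-sided with mean $m\neq0$, then $f^\star\langle v,m\rangle\ge-1$ on $\operatorname{supp}\nu$. Moreover, $\Phi(f)=\mathbb E\chi(f\langle v,m\rangle)$ satisfies $\Phi<1$ on $(0,f^\star)$ and $\Phi>1$ on $(f^\star,\infty)$.*

*Proof.* Suppose that $\|v\|\le C$ on $\operatorname{supp}\nu$. Since $\mathbb E\langle v,m\rangle=\|m\|^2$, (2) gives $\Phi(f)<1$ for $0<f<1/(2C^2)$ and $\Phi(f)>1$ for $f>1/\kappa(\nu)$. Hence $1/(2C^2)\le f^\star\le1/\kappa(\nu)$, which gives the boundedness required in Definition 5.2. The two strict inequalities in the statement follow because $\Phi$ is convex. Finiteness of $\Phi$ below $f^\star$ gives $f^\star\langle v,m\rangle\ge-1$.

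Now let $\nu_n\to\nu$, with corresponding functions $\Phi_n$. For $0<f<f^\star(\nu)$, the argument of $\chi$ is eventually bounded away from $-1$ on $\operatorname{supp}\nu_n$. Thus $\Phi_n(f)\to\Phi(f)<1$. For $f>f^\star(\nu)$, we have $\liminf\Phi_n(f)\ge\Phi(f)>1$, because $\chi$ is nonnegative and lower semicontinuous. Therefore $f^\star(\nu_n)\to f^\star(\nu)$. Orthogonal invariance is clear. ∎

**Lemma B.2.** *All iterates of run $k$ lie within $\mathcal O(\beta^{-2/3})$ of $x_k$. If $\psi\in C^2$ and no projection is active during the run, then*
$$\beta\big(\psi(x_{k+1})-\psi(x_k)\big)=\langle\nabla\psi(x_k),Y_k\rangle+\mathcal O(\beta^{-1/3}).$$
*For $\psi=V$ and large $\beta$, this holds with "$\ge$" even if projections are active.*

*Proof.* Within a run, Assumption 4.2 gives
$$\|v_t-v_{t-1}\|\le C\|\theta_t-\theta_{t-1}\|\le C\eta\|v_{t-1}\|.\tag{3}$$
Since $\eta M=\mathcal O(\beta^{-2/3})$, both $v_t-u_k$ and $\theta_t-x_k$ are $\mathcal O(\beta^{-2/3})$. Each unprojected step thus changes $\psi$ by $\eta\langle\nabla\psi(x_k),u_k\rangle+\mathcal O(\eta\beta^{-2/3})$. Sum over the $L_k\le M$ steps and multiply by $\beta$. Finally, projecting a point close to $\Theta$ can only increase $V$, because $\nabla V$ points inward on $\partial\Theta$. ∎

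**Lemma B.3.** *There is $\delta_\beta\to0$ such that, for large $\beta$, the events $G_k=\{\hat\nu_k\approx_{\delta_\beta}\nu_{x_k}\}\in\mathcal F_k$ hold for all $k<K$ with probability at least $1-e^{-\beta^{7/6}}$.*

*Proof.* Fix $\delta>0$. Take a finite $\delta$-net, in the supremum norm, of the 1-Lipschitz functions on $\{\|v\|\le C\}$ that vanish at $0$. Fix one function in the net and one window of $M$ consecutive buffer entries. By the Azuma–Hoeffding inequality, its average over the window is within $\delta$ of the average of its conditional means, except with probability $2e^{-M\delta^2/(8C^2)}$. There are at most $(K+1)M$ windows, so the total failure probability is at most $e^{-\beta^{7/6}}$ for large $\beta$.

The entries that define $\hat\nu_k$ were sampled at parameters within $\mathcal O(\eta M)$ of $x_k$. By Kantorovich duality and Assumption 4.2, their empirical law is then $\approx_{4\delta}$ the law of $g(\tau\,|\,x_k)$ for large $\beta$. Averaging $N$ independent copies preserves this relation. Now let $\delta$ decrease sufficiently slowly with $\beta$. ∎

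Define $Z(x)=\{0\}$ for $x\in\mathrm{Crit}$, and otherwise
$$Z(x)=\big\{\xi:\ \mathbb E_{v\sim\nu_x}\,\chi\big(-F(\nu_x)\langle\xi,v\rangle\big)\le1\big\}.$$
This set is closed and convex, and it contains $0$. By (2),
$$\mathbb E_{\nu_x}\chi(-f\langle\xi,v\rangle)\ge1+f\langle\xi,\nabla V(x)\rangle+f^2\kappa(\nu_x)\|\xi\|^2.\tag{4}$$
By compactness of $\Theta$, both $F(\nu_x)$ and $\kappa(\nu_x)$ are bounded away from zero. Hence
$$\|\xi\|\le C\|\nabla V(x)\|\quad\text{for all }\xi\in Z(x).\tag{5}$$

**Lemma B.4.** *Let $\Gamma_k(s)=\mathbb E_k\,e^{-s\beta(V(x_{k+1})-V(x_k))}$ for $s>0$. Each of the following holds on $G_k$ for large $\beta$.*

1. *If $\xi\notin Z(x)$, there is $\delta>0$ such that $\mathbb E_ke^{\langle\xi',Y_k\rangle}\ge1+\delta$ whenever $\|x_k-x\|+\|\xi'-\xi\|\le\delta$.*
2. *If $S$ is compact and disjoint from $\mathrm{Crit}$, and $sF(\nu_x)<f^\star(\nu_x)$ on $S$, there is $\delta>0$ such that $\Gamma_k(s)\le1-\delta$ whenever $x_k\in S$.*
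3. *If $F=f^\star$ and $s<1$, then $\Gamma_k(s)\le2$.*

*Proof.* Take any sequence of histories in $G_k$ with $\beta\to\infty$, $x_k\to x$ and $\xi'\to\xi$. Then $\hat\nu_k\to\nu_x$. Along a subsequence $f_k\to f\in(0,\infty)$, and $f=F(\nu_x)$ if $x\notin\mathrm{Crit}$.

Since $M/\beta\to\infty$, the variable $Y_k$ converges in law to $fEv$, where $E$ is standard exponential and independent of $v\sim\nu_x$. As $\mathbb Ee^{zE}=\chi(-z)$, Fatou's lemma gives
$$\liminf\mathbb E_ke^{\langle\xi',Y_k\rangle}\ge\mathbb E_{\nu_x}\chi(-f\langle\xi,v\rangle).$$
If $f\langle\xi,v\rangle<1$ on $\operatorname{supp}\nu_x$, the right side is the limit. Indeed, the tail bound $\mathbb P(L_k/\beta>t\,|\,\mathcal F_k)\le2e^{-t/f_k}$ then gives uniform integrability.

For $\xi\notin Z(x)$ the right side exceeds $1$, by definition if $x\notin\mathrm{Crit}$ and by (4) otherwise. For parts 2 and 3, apply Lemma B.2 and take $\xi'=-s\nabla V(x_k)$. By Lemma B.1 the support condition holds and the limit is below $1$ at a noncritical $x$. At a critical $x$ the limit is $1$. If any of the three statements failed, compactness would give a sequence contradicting these limits. ∎

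**The rate function.** Let $\mu$ be the law of $\theta_{\rm out}$. Consider any sequence $\beta\to\infty$, with arbitrary initial points. Since $\Theta$ is compact, a subsequence satisfies a large deviation principle with a lower semicontinuous rate $I_0:\Theta\to[0,\infty]$ (Dembo & Zeitouni, 1998, Lemma 4.1.23). Consequently, for continuous $\psi$, open $O$ and closed $S$,
$$\liminf\tfrac1\beta\log\int_Oe^{\beta\psi}d\mu\ge\sup_O(\psi-I_0),\qquad\limsup\tfrac1\beta\log\int_Se^{\beta\psi}d\mu\le\max_S(\psi-I_0).\tag{6}$$
It suffices to prove our limit statements along every such subsequence, so we fix one. Put
$$I=\min\{I_0,h\},\qquad J=I+V.$$
The Gibbs law amounts to $J$ being constant.

Our basic tool is the following. Suppose that $0\le\varphi\le A$, $|q|\le A$, and $\mathbb E_k\varphi(x_{k+1})-\varphi(x_k)\ge q(x_k)$ on $G_k$. Summing over $k$ and using Lemma B.3 gives, for large $\beta$,
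$$\int q\,d\mu\le A/K+2Ae^{-\beta^{7/6}}\le2Ae^{-h\beta}.\tag{7}$$

**Lemma B.5.** *On every open ball $O\subset\Theta$, the function $I$ is Lipschitz with constant $C\sup_O\|\nabla V\|$. At every interior point $x$, its Clarke generalized gradient lies in $Z(x)$.*

*Proof.* Recall that $\xi'$ is a proximal subgradient of $I$ at $x'$ if, for some $\Lambda$, the function
$$\psi(y)=I(x')+\langle\xi',y-x'\rangle-\Lambda\|y-x'\|^2$$
lies below $I$ near $x'$. Fix an interior $x$ and $\xi\notin Z(x)$. We claim that no such pair $(x',\xi')$ lies sufficiently close to $(x,\xi)$.

Suppose that one does. Then $\xi'\ne0$, so $x'$ is not a maximizer of $I$, and $I_0(x')=I(x')<h$. Enlarge $\Lambda$ so that $\psi<I$ on $\Theta\setminus\{x'\}$. Then $\max\psi<h$.

Take $\varphi=e^{\beta\psi}$. By Lemmas B.2 and B.4(1), we may apply (7) with $q=\frac\delta2\varphi$ on a small open ball $O$ around $x'$ and $q=-\varphi$ elsewhere. This gives
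$$\frac\delta2\int_O\varphi\,d\mu\le\int_{\Theta\setminus O}\varphi\,d\mu+2e^{\beta(\max\psi-h)}.$$
By (6), the left side is at least $e^{-o(\beta)}$ and the right side is exponentially small. This proves the claim.

Thus all proximal subgradients at $x$, and all limits of proximal subgradients at points tending to $x$, lie in $Z(x)$. We now use two facts from Clarke et al. (1998):

- A finite lower semicontinuous function on an open convex set is $\lambda$-Lipschitz if all its proximal subgradients there have norm at most $\lambda$ (Ch. 1, Theorem 7.3).
- The generalized gradient of a locally Lipschitz function is the closed convex hull of the limits just described (Ch. 2, Theorem 6.1).

With (5) and the convexity of $Z(x)$, these prove the lemma. ∎

**Lemma B.6.** *The set $J(\mathrm{Crit})$ is compact and has Lebesgue measure zero.*

*Proof.* Compactness follows because $J$ is continuous in the interior of $\Theta$. For the rest we prove a general statement. Let $G$ be a smooth vector-valued map on an open subset of $\mathbb R^n$. Let $J$ be locally Lipschitz, with
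$$\limsup_{y\to x}\frac{|J(y)-J(x)|}{\|y-x\|}\le C(x)\|G(x)\|$$
for a locally bounded $C(x)$. Then $J(\{G=0\})$ is null. By Lemma B.5, this applies with $G=\nabla V$.

We use induction on $n$, the case $n=0$ being trivial. Let $S_j$ be the set where all derivatives of $G$ of order at most $j$ vanish. At a point of $S_j\setminus S_{j+1}$, some $j$-th order derivative of a component of $G$ has nonzero gradient. Near that point, $S_j$ therefore lies in a smooth hypersurface. Composing $J$ and $G$ with a parametrization of the hypersurface preserves the hypothesis. By induction and a countable covering, $J(S_j\setminus S_{j+1})$ is null.

It remains to treat $S_n$. Divide a compact cube in the domain into $\mathcal O(r^{-n})$ cubes of side $r$. On each one that meets $S_n$ we have $\|G\|=\mathcal O(r^{n+1})$, so $J$ varies by $\mathcal O(r^{n+2})$. Letting $r\to0$ shows that $J(S_n)$ is null. ∎

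The next lemma is where the Kelly fraction enters. Its first part would fail for a smaller fraction, and its second part for a larger one.

**Lemma B.7.** *Let $F=f^\star$. Let $a>V_\partial$ be a regular value of $V$, let $U$ be a component of $\{V>a\}$, and let $y\in U$.*

1. *Some $z\in U\cap\mathrm{Crit}$ satisfies $J(z)\ge J(y)$.*
2. *If $J(y)<h+a$, some $z\in U\cap\mathrm{Crit}$ satisfies $J(z)\le J(y)$.*

*Proof.* Since $a$ is regular, $\{V>a\}$ is connected near each point of $\partial U$, and $\overline U$ is at positive distance from the other components.

*Part 1.* Fix $s>1$ and let $x$ maximize $I+sV$ over $\overline U$. Suppose that $x\notin\mathrm{Crit}$. By Lemma B.1, the ray $\{-t\nabla V(x):t\ge s\}$ is disjoint from the compact convex set $Z(x)$. Strict separation gives a vector $w$ with
$$\langle\nabla V(x),w\rangle\ge0,\qquad\min_{\xi\in Z(x)}\langle\xi+s\nabla V(x),w\rangle>0.$$
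Adding a small multiple of $\nabla V(x)$ to $w$ makes both inequalities strict. Then $x+tw\in U$ for small $t>0$. By Lemma B.5, the lower derivative of $I+sV$ at $x$ in direction $w$ is positive. This contradicts maximality, so $x$ is critical. Let $s\downarrow1$ and take a limit point $z$ of these maximizers. It lies in $U$, because $\partial U$ contains no critical point.

*Part 2.* Fix $0<s<1$ and put $m_s=\min_{\overline U}\,(I+s(V-a))$. Then $m_s\le J(y)-a<h$. Suppose that no minimizer is critical. Choose an open set $O$ that contains all minimizers and whose closure avoids $\mathrm{Crit}$. Define
$$\varphi=\mathbf 1_U\cdot\big(1-e^{-s\beta(V-a)}\big).$$
If $x_k\notin U$, then $\varphi(x_{k+1})-\varphi(x_k)\ge0$. If $x_k\in U$, the run cannot reach another component, so $\varphi(x_{k+1})\ge1-e^{-s\beta(V(x_{k+1})-a)}$. In both cases,
$$\mathbb E_k\varphi(x_{k+1})-\varphi(x_k)\ge\mathbf 1_U(x_k)\,e^{-s\beta(V(x_k)-a)}\,(1-\Gamma_k(s)).\tag{8}$$
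Lemma B.4 and (7) now give
$$\delta\int_{U\cap O}e^{-s\beta(V-a)}d\mu\le\int_{\overline U\setminus O}e^{-s\beta(V-a)}d\mu+2e^{-h\beta}.$$
Near a minimizer $I<h$, so $I_0=I$ is continuous there. By (6), the left side is at least $e^{-\beta m_s-o(\beta)}$, while the right side is exponentially smaller. Hence some minimizer is critical. Let $s\uparrow1$ and take a limit point. ∎

**Lemma B.8.** *Let $F=f^\star$, let $c>V_\partial$, and let $U$ be a component of $\{V>c\}$. If $J<h+c$ somewhere on $U$, then $J$ is constant on $U$.*

*Proof.* Otherwise $J(U)$ contains a nondegenerate interval below $h+c$. By Lemma B.6, this interval contains a value $\lambda$ at distance $\delta>0$ from $J(\mathrm{Crit})$. Let $y$ maximize $V$ over $\{z\in\overline U:J(z)=\lambda\}$. Then $y\in U$ and $y\notin\mathrm{Crit}$.

Let $U'\subset U$ be the component of $\{V>V(y)\}$ that contains $y+t\nabla V(y)$ for small $t>0$. By the choice of $y$, the function $J-\lambda$ has no zero on $U'$, so it has constant sign there.

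Choose $y'\in U'$ so close to $y$ that $|J(y')-\lambda|<\delta$ and $J(y')<h+c$. By Sard's theorem there is a regular value $a\in(V(y),V(y'))$. The component of $\{V>a\}$ containing $y'$ lies in $U'$, and we apply Lemma B.7 to it.

- If $J<\lambda$ on $U'$, we get a critical point $z$ with $\lambda-\delta<J(y')\le J(z)<\lambda$.
- If $J>\lambda$ on $U'$, we get a critical point $z$ with $\lambda<J(z)\le J(y')<\lambda+\delta$.

Both cases contradict the definition of $\delta$. ∎

## C. Proof of the Main Theoretical Results

### Proof of Theorem 4.7

Let $V_c>V_\partial$ be the smallest critical value. For $c<V_c$, the gradient flow keeps $\Theta$ invariant and carries any path into $\{V>c\}$ in finite time. Hence $\{V>c\}$ is connected, and
$$V_{\rm pass}(x)\ge\min\{V(x),V_c\}.\tag{9}$$

*Part 1.* Let $V(x)>V_\partial$ and $\delta>0$. By (9), there is $c>\max\{V_\partial,\,V(x)-D-\delta\}$ such that $x$ and a global maximizer $x^*$ lie in one component of $\{V>c\}$. If $I(x)<h-D-\delta$, then $J(x)<h+c$, and Lemma B.8 gives $J(x)=J(x^*)\ge V^*$. Letting $\delta\to0$, we obtain
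$$I(x)\ge\min\{V^*-V(x),\,h-D\}\quad\text{whenever }V(x)>V_\partial.$$

Choose $V_\partial<c_1<c_2<c_3<\min\{V_c,V^*-\epsilon\}$. By (6), the claimed bound holds for $\mu(c_1\le V\le V^*-\epsilon)$.

For the remaining region, take $\varphi=\min\{V,c_2\}-\min_\Theta V$. When $V(x_k)\le c_1$, its expected increment is at least $\delta'/\beta$ for some $\delta'>0$, by Lemma B.4(2) and Jensen's inequality. When $V(x_k)\ge c_3$, its increment is zero. Thus (7) gives
$$\frac{\delta'}\beta\,\mu(V\le c_1)\le C\mu(c_1\le V\le c_3)+Ce^{-h\beta},$$
which completes part 1.

*Part 2.* By (9), $D\le V^*-V_c<h$. The rate $I_0$ vanishes somewhere, because $\mu(\Theta)=1$. By part 1, it can vanish only at a global maximizer. At that point $J=V^*<h+c$ for every $c\in(V_\partial,V_c)$. Lemma B.8 then gives $J\equiv V^*$ on $\{V>V_\partial\}$. There $I=V^*-V<h$, so $I_0=V^*-V$. Apply (6) to $O$ and $\overline O$.

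*Part 3.* Choose $\theta_0$ with $V(\theta_0)-V_{\rm pass}(\theta_0)>h$. Regular values are open and dense, so there is an interval $[a,a']$ of regular values with
$$V_{\rm pass}(\theta_0)<a<a'<V(\theta_0)-h.$$
By (9), $a>V_\partial$. Let $U$ be the component of $\{V>a\}$ containing $\theta_0$. Then $\sup_UV<V^*$.

The set $U'=U\cap\{V>a'\}$ contains $U\cap\mathrm{Crit}$, and it is connected by the gradient-flow argument above. Since $J(\theta_0)\ge V(\theta_0)>h+a'$, Lemma B.8 forces $J\ge h+a'$ on $U'$. We can therefore choose $s<1$ and an open neighborhood $O\subset U$ of $U\cap\mathrm{Crit}$ such that $I+s(V-a)\ge h+(a'-a)/2$ on $\overline O$.

Let $\varphi$ be as in (8). By Lemma B.4, the right side of (8) is at least $-\mathbf 1_Oe^{-s\beta(V-a)}$ on $G_k$. Hence, for every $k\le K$,
$$\mathbb P(x_k\in U)\ge\mathbb E\varphi(x_k)\ge\varphi(\theta_0)-K\int_{\overline O}e^{-s\beta(V-a)}d\mu-Ke^{-\beta^{7/6}}.$$
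The right side tends to $1$, by (6) and $K=\lceil e^{h\beta}\rceil$. ∎

### Proof of Corollary 4.8

Fix $\epsilon\in(0,V^*-V_\partial)$. For large $j$, stage $j$ satisfies the hypotheses of Theorem 4.7(1) with $h=D+\epsilon$. Let $X_j$ be the number of its runs that start in $\{V\le V^*-\epsilon\}$, and let $M_j=\lceil\beta_j^{4/3}\rceil$. Then
$$\mathbb E[M_jX_j/2^j]\le M_je^{-\epsilon\beta_j/2}$$
for large $j$. This is summable, so $M_jX_j/2^j\to0$ almost surely.

By Lemma B.2, for large $j$ at most $M_jX_j$ iterates of stage $j$ have $V\le V^*-2\epsilon$. The number of such iterates up to the end of stage $j$ is therefore $o(2^j)$, whereas at least $2^{j-1}$ iterates precede that stage. Since $V$ is bounded and $\epsilon$ is arbitrary, the claim follows. ∎

### Proof of Corollary 4.9

Let $\rho$ be smooth and convex, with $\rho=0$ on $(-\infty,0]$ and $\rho(1)=1$. Put $P(\theta)=\Lambda\rho(\|\theta\|-r)$. Convexity gives $\rho\le\rho'$ on $[0,1]$, so $P\le\|\nabla P\|$ on $\Theta$.

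At a critical point of $V-P$ we thus have $P\le\max_\Theta\|\nabla V\|$. On $\partial\Theta$ we have $P=\Lambda$, and the outward derivative of $P$ is at least $\Lambda$. Hence $V-P$ satisfies Assumption 4.4 for large $\Lambda$.

The score $z=\nabla\log p(\tau\,|\,\theta)$ has mean zero and norm at most $C$. By compactness, its covariance has all eigenvalues at least some $\lambda>0$ on $\Theta$. For a unit vector $w$,
$$\mathbb E\max\{\langle z,w\rangle,0\}=\tfrac12\mathbb E|\langle z,w\rangle|\ge\lambda/(2C).$$
So $\langle z,w\rangle\ge\lambda/(2C)$ with positive probability. On this event, $\langle(R(\tau)-b)z-\nabla P,w\rangle<0$ once $b$ is large, uniformly in $\theta$ and $w$. This gives Assumption 4.3.

Assumption 4.2 holds for $g-\nabla P$ as well. Apply Corollary 4.8 to $V-P$, and use $V\ge V-P$. ∎

### Proof of Theorem 5.1

Scaling the rewards is equivalent to scaling the step-sizes. It therefore suffices to construct an instance that works for all sufficiently small step-sizes. We choose small constants $\alpha,\delta,\zeta$, then a large $R$, then the step-size bound, in this order. Put $c=(2-1/\bar N)\alpha$.

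*The instance.* Let $m_0$ be smooth and odd, with $|m_0|\le1-c$. Let it equal $1-c$ on $[\delta/2,1]$ and $-(1-c)$ on $[1+\delta,\infty)$. Put $m=m_0-c/2$. Let $\sigma$ be smooth and nondecreasing, equal to $1$ on $(-\infty,\delta]$ and to $1/(1-\alpha)$ on $[2\delta,\infty)$.

We describe the parameter by a coordinate $y\in[-3,3]$, where $\theta=\int_0^y\sigma$. For $s=\pm1$, define $F_s$ by
$$F_s(0)=0,\qquad dF_s/d\theta=\sigma(y)\,(m(y)+s).$$
The state $s$ is uniform on $\{\pm1\}$. Action $a\in\{\pm1\}$ earns $aR$, the policy is $\pi_\theta(a\,|\,s)=\frac12(1+aF_s(\theta)/R)$, and the baseline is zero. Then
$$V=\tfrac12(F_1+F_{-1})=\int_0^y\sigma^2m,\qquad g=\frac{F_s'(\theta)}{1+aF_s(\theta)/R}.$$

Assumption 4.2 is clear. Since $|m|<1$, the sign of $g$ is $s$, so Assumption 4.3 holds. For small $\alpha$ and $\delta$, the critical values are close to $0$ or $1$, the boundary values are close to $-1$, and the gradient points inward. So Assumption 4.4 holds.

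For $y\le\delta$ we have $V\le1-c/2+\mathcal O(\delta)$. At $y=1$ we have $V\ge(1-3c/2)(1-\alpha)^{-2}-\mathcal O(\delta)$. The difference is $\alpha/\bar N+\mathcal O(\alpha^2+\delta)$, which is positive for small $\alpha$ and $\delta$. Hence, for some $\epsilon>0$,
$$V\le V^*-\epsilon\quad\text{on }\{y\le\delta\}.\tag{10}$$

*One run.* By (3), for small step-sizes $v_t$ keeps its sign during a run, so the motion is monotone. A trajectory contributes
$$\frac{F_s'(\theta_t)-F_s'(\theta_{t-1})}{1+aF_s(\theta_t)/R}$$
to the correction in (1). Because the motion is monotone and $\Theta$ is bounded, replacing all denominators by $1$ changes $v_t$ by $\mathcal O(1/R)$.

Let the run start at time $t_0$, let $\bar s$ be the mean state in its refresh batch, and write $\sigma_t=\sigma(y_t)$. Summing the corrections gives
$$\big|v_t-\sigma_tm(y_t)-\bar s\,\sigma_{t_0}\big|\le|\sigma_t-\sigma_{t_0}|+\mathcal O(1/R).\tag{11}$$
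We claim that
$$\frac{v_t}{\sigma_t}\le\bar s+m(y_t)+\Big(2-\frac2{\bar N}\Big)\alpha\,\mathbf 1\{y_t>\delta\}+\mathcal O(1/R).\tag{12}$$
This follows at once from (11) if $\sigma_t=\sigma_{t_0}$, which covers $p_t\equiv1$ with arbitrary batch-sizes. Otherwise, note that either $\bar s=-1$ or $\bar s\ge-1+2/\bar N$. There are three cases.

- *The run moves right.* Then $\bar s\ne-1$. The excess in (11) is $(1-\bar s)(1-\sigma_{t_0}/\sigma_t)\le(2-2/\bar N)\alpha$, and it vanishes unless $y_t>\delta$.
- *The run moves left and $\bar s=-1$.* The excess is $(1+\bar s)(\sigma_{t_0}/\sigma_t-1)=0$.
- *The run moves left and $\bar s\neq-1$.* On $[\delta/2,1]$ we have $\bar s+m\ge2/\bar N-3c/2>0$, so the run did not start there. If it started above $1$, it cannot enter $[2\delta,1]$, since (11) would give $v_t>0$ there, and small steps cannot jump over that interval. If it started below $\delta/2$, it stays there. In both situations $\sigma_t=\sigma_{t_0}$.

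This proves (12).

*Coupling.* Run two copies $y_t,y_t'$ from $\theta_0=0$, with the same refresh times and with opposite states in every refresh batch. The two copies have the same law. We show by induction that $y_t+y_t'\le\zeta$, where $\zeta<\delta$.

If $y_t+y_t'\le0$, this follows at time $t+1$ because the steps are small. Suppose that $0<y_t+y_t'\le\zeta$. Then at most one copy exceeds $\delta$, and $m(y_t)+m(y_t')\le-c+\mathcal O(\zeta)$ because $m_0$ is odd. The terms $\bar s$ in (12) cancel. Before projection, the sum therefore changes by at most
$$\eta_t\Big(-\frac\alpha{\bar N}+\mathcal O(\zeta+1/R+\eta_t)\Big)\le0.$$
Projection at $y=3$ decreases the sum. After a projection at $y=-3$, the sum is at most $0$.

Hence at every time at least one copy has $y\le\delta$. The claim follows from (10). ∎

### Proof of Theorem 5.3

Choose two-sided laws $\nu^1,\nu^2$ with nonzero means such that $r_i=f^\star(\nu^i)/F(\nu^i)$ satisfy $r_1>r_2$. By orthogonal invariance, we may assume that their means are positive multiples of $e_1$. Let $\tau=(w_1,w_1',w_2,w_2')$ have independent entries with $w_i,w_i'\sim\nu^i$. Its law does not depend on $\theta$.

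Let $x$ be the first coordinate of $\theta$, and define
$$g(\tau\,|\,\theta)=\alpha_1(x)w_1-\alpha_2(x)w_1'+\alpha_3(x)w_2-\alpha_4(x)w_2'.$$
Here $(\alpha_i)$ is a smooth partition of unity, and $\alpha_i=1$ on the $i$-th of four consecutive intervals. The intervals are separated by unit gaps, in which the two adjacent weights follow a fixed monotone profile. The law of $g$ is two-sided, and its mean is $V'(x)e_1$ for a smooth function $V$.

Fix $1<\rho<r_1/r_2$. Choose the lengths of the four intervals so that $V$ changes on them by $2\rho A$, $-A$, $\rho A$ and $-2\rho A$. For large $A$, Assumption 4.4 holds in the coordinate $x$, and all global maximizers lie in the third gap. Choose $\epsilon$ so that $\{V\ge V^*-\epsilon\}$ lies within distance $1$ of that gap, and take $h>\max\{D,r_1A\}$.

Nothing depends on the other coordinates. Appendix B and the proof of Theorem 4.7 therefore apply to $x$, with test functions of $x$ and with $\xi\in\mathbb Re_1$. This proves the statement for $f^\star$.

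Now use the rule $F$. Let $[a,b]$ be the second interval. Define $W=V-V(b)$ on $[a,b]$, $W=A$ to its left, and $W=0$ to its right. Fix $0<s<r_1$ and put $\varphi=1-e^{-s\beta W}$. On $G_k$, the expected increment of $\varphi$ is at least:

- $0$, if $x_k\ge b$;
- $\delta e^{-s\beta W(x_k)}$, if $a+C\beta^{-2/3}\le x_k<b$, by Lemma B.4(2), since $W(x_{k+1})\ge V(x_{k+1})-V(b)$;
- $-e^{-s\beta(A-o(1))}$, otherwise.

By (7) and (6), $I(x)+sW(x)\ge sA$ on $(a,b)$. Letting $x\uparrow b$ and $s\uparrow r_1$ gives $I(b)\ge r_1A$.

On the third interval, Lemmas B.1 and B.5 give $I'\ge-r_2V'$ almost everywhere. Moreover, $I$ is Lipschitz with a constant independent of $A$, because the family of laws of $g$ does not depend on $A$. On $\{V\ge V^*-\epsilon\}$ we conclude that
$$I\ge(r_1-\rho r_2)A-\mathcal O(1),$$
which is positive for large $A$. By (6), the probability of this set tends to zero. ∎
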